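\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{I}}
\newcommand{\llin}{\lambda_{\mathrm{lin}}}
\newcommand{\lbit}{\lambda_{\mathrm{bit}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Fairness by Architecture: An Exact Frontier and a Phase Transition for the Risk Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the choice of model class alone make ordinary risk minimization fair, when neither the task nor the protected group is known? We answer this question for squared cost and the ratio of group risks, as model size grows. First, every universal architecture has a task on which the ratio tends to zero. Second, for tasks whose Fourier approximation error follows a power law with exponent $\alpha$, we determine the exact fairness--cost frontier over all linear architectures. Random reorderings of the Fourier basis are optimal. For example, at $\alpha=1$, a ratio of four fifths between any two halves of the population costs exactly a factor $8$ in risk. Third, for arbitrary model classes with size measured in bits, asymptotic parity is attainable at a constant factor in risk if and only if $\alpha>1$. For $\alpha<1$, a ratio of $1-\gamma$ on groups of mass $p$ costs a factor $\Theta((p\gamma)^{\alpha-1})$.
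\end{abstract}

\section{Introduction}

Large models are usually trained by minimizing an average cost, often without group labels, and are improved by increasing their size. Their risk then tends to fall as a power law \citep{kaplan}. This closes absolute gaps between groups, but need not bring the \emph{ratio} of group risks near one.

Than \citep{than} studies this ratio and identifies the model class as a source of disparity. Theorem~3 of that paper bounds the risk of any model from below in terms of its ratio and the best risk that the class attains on a subgroup. The accompanying discussion suggests that risk minimization pushes the ratio toward zero, and that architectural changes might help. That theorem takes the class as given. We optimize over it, which raises three questions:
\begin{enumerate}
\item[Q1.] \emph{Is there an architecture on which plain risk minimization becomes fair for every task?}
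\item[Q2.] \emph{For tasks that obey a scaling law, what is the least risk at which a choice of features guarantees a given ratio for an unknown group?}
\item[Q3.] \emph{Can nonlinear model classes do better?}
\end{enumerate}

Earlier work computes group risks for particular architectures \citep{maity,subramonian}, or changes the training objective \citep{hashimoto,martinez}. To our knowledge, \textbf{the best trade-off over architectures under unchanged training has not been studied.} We give one result for each question.
\begin{itemize}
\item \textit{No Architecture Is Fair on All Tasks.} For every universal architecture and every group, there is a task on which that group bears asymptotically all of the cost.
\item \textit{The Exact Frontier for Linear Architectures.} We find the optimal risk, including its constant, for every exponent, group mass and target ratio. It suffices to change the order in which Fourier features enter the model. Exact parity has infinite price.
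\item \textit{A Phase Transition for Arbitrary Architectures.} For general classes, exact parity has finite price precisely when the scaling exponent exceeds one. Below that threshold we obtain matching upper and lower bounds.
\end{itemize}

\section{Limits and Optimal Architectures}

We first define the price of fairness for an architecture, and then take the three questions in turn.

\subsection{Preliminaries}

Let $\gX=(\mathbb R/\mathbb Z)^D$ carry the uniform distribution. Write $|A|$ for the mass of a set and $\|\cdot\|$ for the $L^2$ norm. A \emph{task} is a real function $f\in L^2$, and a rule $h$ has risk $a(h)=\|f-h\|^2$. Following \citep{than}, for a measurable group $\gX_b$ of mass $p_b\in(0,1)$, let $a_b(h)$ and $a_{\bar b}(h)$ be the averages of $(f-h)^2$ over $\gX_b$ and its complement. The \emph{risk ratio} is $\varepsilon(h)=a_{\bar b}(h)/a_b(h)$.

\textbf{Architectures.} An \emph{architecture} is a sequence of nonempty closed classes $\gH_k\subset L^2$ whose bounded subsets are relatively compact. It may be random, but depends on neither the task nor the group. Training returns a measurably chosen $h_k\in\arg\min_{h\in\gH_k}a(h)$. An architecture is
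\begin{itemize}
\item \emph{universal} if $\operatorname{dist}(f,\gH_k)\to0$ in probability for every $f\in L^2$;
\item \emph{linear} if $\gH_k$ is a subspace of dimension at most $k$;
\item \emph{bit-limited} if $\gH_k$ has at most $2^k$ members. This includes any family of networks or trees whose members are stored in $k$ bits.
\end{itemize}

\textbf{Scaling laws.} Let $e_1,e_2,\dots$ be the real orthonormal Fourier basis, ordered by the Euclidean norm of the frequency. Put $f_j=\langle f,e_j\rangle$ and $T_f(t)=\sum_{j>t}f_j^2$. For $\alpha>0$, define
\[
\gF_\alpha=\{f:\ k^\alpha T_f(k)\to1\}.
\]
The exponent corresponds to smoothness $\alpha D/2$. When $D=1$, every piecewise smooth function with a jump is a multiple of a member of $\gF_1$.

\textbf{The price of fairness.} Fix $\alpha>0$, $p\in(0,1/2]$ and $\kappa\in[0,1]$. An architecture \emph{attains ratio $\kappa$ at cost $\lambda$} if, for every $f\in\gF_\alpha$ and every group with $p\le p_b\le1-p$,
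\begin{equation}\label{eq:def}
a(h_k)\le(\lambda+o_P(1))\,k^{-\alpha},\qquad a_{\bar b}(h_k)\ge(\kappa-o_P(1))\,a_b(h_k).
\end{equation}
Here $o_P(1)$ tends to zero in probability as $k\to\infty$. Complements of admissible groups are admissible, so the ratio is asymptotically confined to $[\kappa,1/\kappa]$. Let $\llin$ and $\lbit$ be the infima of such $\lambda$ over linear and bit-limited architectures, with $\inf\emptyset=\infty$. Without fairness ($\kappa=0$), our proofs give $\llin=1$ and $\lbit=\Theta(1)$.

\subsection{No Architecture Is Fair on All Tasks}

Some restriction on the tasks is necessary. The following theorem is proved in Appendix~\ref{app:all}.

\begin{theorem}[Unrestricted Tasks]\label{thm:all}
For every universal architecture and every group with $0<p_b<1$, there is a bounded task for which $\varepsilon(h_k)\to0$ in probability.
\end{theorem}

The conclusion holds along the whole sequence of sizes, even if the architecture was designed for that group. A scaling law does not by itself remove the problem. Take $D=1$, a sawtooth $f$, and an arc $\gX_b$ around its jump. With the first $k$ Fourier features, $a_b(h_k)=\Theta(1/k)$ and $a_{\bar b}(h_k)=O(1/k^2)$. For such tasks, however, a better architecture exists.

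\subsection{The Exact Frontier for Linear Architectures}

Let $W$ be a random variable with mean one and values in a compact subset of $(0,\infty)$. Draw independent copies $W_j$, sort the features $e_j$ by increasing $j/W_j$, and let $\gH_k$ be the span of the first $k$. We call this nested architecture the \emph{$W$-shuffle}. Its behavior is governed by
\begin{equation}\label{eq:Rbeta}
R=\E\,W^{-\alpha},\qquad \beta=\E\max(W,W')^{-\alpha},
\end{equation}
where $W'$ is an independent copy of $W$. In units of $k^{-\alpha}$, its risk tends to $R$, and every group has risk at least $R-\beta$ in the limit.

For $\tau\in[0,1)$, let $W_\tau$ have density proportional to $w^\alpha$ on $[\tau v,v]$, where $v$ is chosen so that $\E W_\tau=1$. Write $R(\tau)$ and $\beta(\tau)$ for its values in (\ref{eq:Rbeta}). Explicit formulas, and the proof of the next theorem, are in Appendix~\ref{app:lin}.

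\begin{theorem}[Linear Architectures]\label{thm:lin}
Let $\kappa\in(0,1]$ and $\theta=\kappa/(p+(1-p)\kappa)$. Then
\[
\llin=
\begin{cases}
R(\tau),\ \text{ where $\tau\in(0,1)$ solves } \beta(\tau)=(1-\theta)R(\tau), & \text{if }\theta<\dfrac{\alpha}{\alpha+2},\\[3mm]
\dfrac{2}{1-\theta}\left(\dfrac{\alpha+1}{\alpha+2}\right)^{\alpha+1}, & \text{if }\theta\ge\dfrac{\alpha}{\alpha+2}.
\end{cases}
\]
In particular, $\llin=\infty$ at $\kappa=1$. The infimum is unchanged if only shuffles are allowed. For $\alpha=1$, it equals $1+3\theta^2$ when $\theta\le1/3$, and $8/(9(1-\theta))$ when $\theta\ge1/3$.
\end{theorem}

For $p_b=p$, the requirement $\varepsilon\ge\kappa$ is equivalent to $a_{\bar b}\ge\theta a$. Thus $\theta$ is the fraction of the cost that a shuffle must spread evenly.
\begin{itemize}
\item \textit{Why Reordering Helps.} The residual of a shuffle is its mean plus a fluctuation. The mean can stay where the task is hard. The fluctuation is a sum of independent Fourier components, so its energy is spread over the whole population. The lower bound shows that no other features give a better trade-off.
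\item \textit{Redistribution, Then Leveling Down.} The guaranteed risk of a group of mass $p$ is $\llin\cdot(\theta+(1-\theta)/p)\,k^{-\alpha}$. At $\alpha=1$ and small $\theta$, this improves to first order, while the overall risk rises only to second order. Beyond $\theta=\alpha/(\alpha+2)$, the concentrated part $(1-\theta)\llin$ is constant. Further fairness then comes entirely from adding cost to everyone.
\item \textit{Exact Prices.} For $\alpha=1$ and $\kappa=4/5$, the price is $8$ at $p=1/2$ and $328/9\approx36.4$ at $p=1/10$. For fixed $\alpha$ and $\kappa=1-\gamma\ge1/2$, it has order $1/(p\gamma)$.
\end{itemize}

The guarantee also holds with finite data.

\begin{corollary}\label{cor:erm}
Suppose a shuffle attains ratio $\kappa$ at cost $\lambda$. Let $h_S$ be a least-squares fit in $\gH_k$ to $n$ independent examples $(x,f(x))$, where $n/(k\log k)\to\infty$. Then (\ref{eq:def}) holds with $h_S$ in place of $h_k$.
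\end{corollary}

\subsection{A Phase Transition for Arbitrary Architectures}

We now drop all assumptions on the shape of the class. The proof is in Appendix~\ref{app:bit}.

\begin{theorem}[Bit-Limited Architectures]\label{thm:bit}
Let $\kappa=1-\gamma$ with $0\le\gamma\le1/2$. With constants depending only on $\alpha$, and with $1/0=\infty$,
\[
\begin{aligned}
&\lbit\asymp1 &&\text{if }\alpha>1,\\
&\log\tfrac1{p\gamma}\lesssim\lbit\lesssim\log^2\tfrac1{p\gamma} &&\text{if }\alpha=1,\\
&\lbit\asymp(p\gamma)^{\alpha-1} &&\text{if }\alpha<1.
\end{aligned}
\]
Hence ratio $1$ is attainable at finite cost if and only if $\alpha>1$. In that case a single architecture attains it for all $p$.
\end{theorem}

\begin{itemize}
\item \textit{Nonlinearity Changes the Order of the Price.} Linear architectures pay $1/(p\gamma)$ at every exponent. General architectures pay a strictly smaller order. For $\alpha>1$, we construct a class whose best member equals the task plus evenly spread noise, up to a negligible term.
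\item \textit{Slow Scaling Rules Out Cheap Parity.} For $\alpha\le1$, no architecture trained by risk minimization has both optimal-order risk and parity on all of $\gF_\alpha$. This includes architectures that allocate their bits adaptively across the population.
\end{itemize}

\begin{remark}[Quantifiers and floors]
The task and group are fixed before the architecture is drawn. Our upper bounds use this randomness, and our lower bounds allow it. The lower bounds use fairness only through $a_{\bar b}\ge\kappa a_b-o_P(k^{-\alpha})$. They therefore also apply to the floored ratio of \citep{than}, for any floor $c=o(k^{-\alpha})$.
\end{remark}

\section{Comparison with Prior Results}

\textbf{One Class vs.\ All Classes.} For $\varepsilon\le1$, Than \citep{than} shows that every $h\in\gH$ satisfies $a(h)\ge\varepsilon\min_{g\in\gH}a_b(g)$. This bound stays finite at parity and does not determine the ratio of the risk minimizer. Theorem~\ref{thm:all} gives a precise form to the drift toward $\varepsilon=0$ suggested there. Theorems~\ref{thm:lin} and~\ref{thm:bit} give the cost of preventing it.

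\textbf{Disparity under Unconstrained Training.} Liu, Simchowitz and Hardt \citep{liu} show that small excess risk implies approximate group calibration. Maity et al.\ \citep{maity} and Subramonian et al.\ \citep{subramonian} derive limiting group risks for random-feature and random-projection regression. The latter find disparities that additional parameters do not remove. Those two analyses fix an architecture and a two-group model. We optimize over architectures and require the guarantee for every admissible group.

\textbf{Frontiers over Predictors.} Chzhen and Schreuder \citep{chzhen} and Fallah, Jordan and Ulichney \citep{fallah} study fairness--risk frontiers in regression with known groups. Unknown groups can be protected by changing the objective \citep{hashimoto,martinez}, and leveling down has been documented in fair classifiers \citep{zietlow}. Our frontier concerns model classes under an unchanged objective.

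\textbf{Approximation Theory.} Theorem~\ref{thm:all} uses a gliding-hump argument in the tradition of Bernstein's lethargy theorem \citep{bernstein}. Saff's principle of contamination \citep{saff} describes how a local singularity affects best polynomial approximation elsewhere. We ask how cheaply a subspace can spread such error. That random omission of frequencies creates noise-like artifacts is familiar from compressed sensing \citep{lustig}. The extremal profile at $\tau=0$ has the form of Pinsker's filter \citep{pinsker}, and $\alpha=1$ is the Sobolev embedding threshold.

\textbf{Source Coding.} The construction for Theorem~\ref{thm:bit} combines subtractive dither \citep{gray} with random spherical codes \citep{sakrison}. Its rates make the error asymptotically uncorrelated with the task, a constraint studied for Gaussian sources by Derpich et al.\ \citep{derpich}. Parity does not require that constraint, and our lower bound does not assume it.

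\section{Conclusion}

Architecture alone cannot secure relative fairness on all tasks. Under a scaling law it can. We found the exact price for linear classes, and the exponent above which general classes achieve parity at constant cost.

Our results are asymptotic and concern squared cost on a uniformly distributed torus. The bit-limited construction uses the exponent and normalization of the scaling law, and we give no efficient training algorithm for it. Three questions remain open: the constants in Theorem~\ref{thm:bit}, its logarithmic gap at $\alpha=1$, and the frontier for deterministic architectures.

\section{Broader Impact}

Model design can affect disparity even when group labels cannot be collected. A better ratio need not mean a better outcome, however. On the second branch of Theorem~\ref{thm:lin}, the ratio improves only because cost is added. Ratios should therefore be reported together with the group risks themselves.

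\appendix

\section{Proof for Unrestricted Tasks}\label{app:all}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Since $\gX_b$ is non-atomic, it supports a uniformly bounded orthonormal sequence. Inner products with its members tend to zero uniformly on compact sets. Using this and universality, choose inductively distinct members $\psi_j$ and sizes $k_1<k_2<\cdots$ so that, with $F_j=\sum_{i\le j}i^{-2}\psi_i$,
\begin{gather*}
\Prob\big(\operatorname{dist}(F_j,\gH_k)>2^{-j}\big)\le2^{-j}\quad\text{for all }k\ge k_j,\\
\Prob\Big(\sup\big\{|\langle\psi_{j+1},h\rangle|:\ h\in\textstyle\bigcup_{k\le k_j}\gH_k,\ \|h\|\le j\big\}>2^{-j}\Big)\le2^{-j}.
\end{gather*}
The task $f=\sum_i i^{-2}\psi_i$ is bounded. Let $k_j\le k<k_{j+1}$ with $j$ large, and put $g=f-F_{j+1}$. With probability at least $1-2^{1-j}$,
\[
\|f-h_k\|\le\|f-F_j\|+2^{-j},\qquad \|h_k\|\le j,\qquad |\langle g,h_k\rangle|\le2^{-j}.
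\]
Since $g$ is supported on $\gX_b$ and $\langle f,g\rangle=\|g\|^2$, this gives
\[
\|\ind_{\gX_b}(f-h_k)\|\ge\|g\|-2^{-j}/\|g\|.
\]
Both $\|g\|$ and $\|f-F_j\|$ are asymptotic to $(3j^3)^{-1/2}$. The share of the cost borne by $\gX_b$ therefore tends to one in probability.
\end{proof}

\section{Three Lemmas}

From now on $q=1+\alpha$, $\sigma_j^2=\alpha j^{-q}$, and $\mu_k(A)=k^\alpha\int_A(f-h_k)^2$. By the Riemann--Lebesgue lemma,
\begin{equation}\label{eq:RL}
\int\varphi\,e_j^2\to\int\varphi\qquad\text{for every }\varphi\in L^1.
\end{equation}

\begin{lemma}\label{lem:conc}
Let the $\xi_j$ be independent, each either standard Gaussian or valued in an interval of length one. Let $N=\|\psi_0+\sum_j\xi_j\psi_j\|$, where the series converges in mean square and the map $(c_j)\mapsto\sum_{j\ge1} c_j\psi_j$ has operator norm at most $\sigma$. Then $\E(N-\sqrt{\E N^2})^2\le2\sigma^2$, and
\[
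\E N^2=\Big\|\psi_0+\sum_j(\E\xi_j)\psi_j\Big\|^2+\sum_j\operatorname{Var}(\xi_j)\|\psi_j\|^2.
\]
\end{lemma}

\begin{proof}
The identity follows from independence. For either type of variable and smooth convex $\varphi$, we have $\operatorname{Var}\varphi(\xi)\le\E\varphi'(\xi)^2$ \citep[Theorems 3.17 and 3.20]{blm}. The function $\sqrt{N^2+\eta}$ is smooth, convex and $\sigma$-Lipschitz in $(\xi_j)$. The Efron--Stein inequality and $\eta\to0$ give $\operatorname{Var}N\le\sigma^2$ for finite sums, and hence for their limits. Finally, $(\sqrt{\E N^2}-\E N)^2\le\operatorname{Var}N$.
\end{proof}

The next lemma supplies localized tasks with an exact scaling law.

\begin{lemma}\label{lem:tasks}
Take finitely many smooth functions $w_t$ with $\|w_t\|=1$, any assignment $j\mapsto t(j)$, and independent standard Gaussians $g_j$. Then $f=\sum_j\sigma_jg_jw_{t(j)}e_j$ belongs to $\gF_\alpha$ almost surely.
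\end{lemma}

\begin{proof}
Put $\psi_j=w_{t(j)}e_j$. The map $(c_j)\mapsto\sum c_j\psi_j$ is bounded, and $\|\psi_j\|\to1$ by (\ref{eq:RL}). Let $\Pi_k$ project onto the closed span of $\{e_j:j>k\}$. The frequency of $e_j$ has norm asymptotic to a constant times $j^{1/D}$, and the Fourier coefficients of $w_t$ decay faster than any power. So, for fixed $\eta\in(0,1)$, both
\[
\max_{j\le(1-\eta)k}\|\Pi_k\psi_j\|\qquad\text{and}\qquad\sup_{j\ge(1+\eta)k}\|\psi_j-\Pi_k\psi_j\|
\]
decay faster than any power of $k$. It follows that $\E T_f(k)=\sum_j\sigma_j^2\|\Pi_k\psi_j\|^2\sim k^{-\alpha}$, and that $(g_j)\mapsto\Pi_kf$ has operator norm $O(k^{-q/2})$. Lemma~\ref{lem:conc} gives
\[
k^\alpha\,\E\big(\sqrt{T_f(k)}-\sqrt{\E T_f(k)}\big)^2=O(1/k).
\]
By Borel--Cantelli, $k^\alpha T_f(k)\to1$ almost surely along the squares. Monotonicity of $T_f$ extends this to all $k$.
\end{proof}

We always draw these tasks independently of the architecture. By dominated convergence, (\ref{eq:def}) and the next lemma then hold under the joint law.

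\begin{lemma}\label{lem:share}
Suppose an architecture attains ratio $\kappa>0$ at cost $\lambda$, and let $\theta=\kappa/(p+(1-p)\kappa)$. For every $f\in\gF_\alpha$ and measurable $I$,
\[
\mu_k(I)\le(1-\theta+2|I|/\kappa)\,\lambda+o_P(1).
\]
\end{lemma}

\begin{proof}
For each fixed $A$ with $|A|=p$, rearranging (\ref{eq:def}) gives
\[
\mu_k(A^c)\ge(1-p)\theta\,\mu_k(\gX)-o_P(1),\qquad\mu_k(A)\le p\lambda/\kappa+o_P(1).
\]
\textbf{Case 1:} $|I|>p$. Cover $I$ by at most $2|I|/p$ such sets and apply the second inequality.

\textbf{Case 2:} $|I|\le p$. Split $I^c$ into $N$ pieces of equal mass, and let $s=\lceil N(1-p)/(1-|I|)\rceil$. In each union of $s$ pieces, fix a set of mass $1-p$. The first inequality holds simultaneously for these finitely many sets. Applying it to the $s$ pieces of smallest $\mu_k$-measure gives
\[
(s/N)\,\mu_k(I^c)\ge(1-p)\theta\,\mu_k(\gX)-o_P(1).
\]
Since $N$ is arbitrary, $\mu_k(I)\le(1-\theta+\theta|I|)\,\mu_k(\gX)+o_P(1)$, which suffices.
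\end{proof}

\section{Proof for Linear Architectures}\label{app:lin}

The upper bound rests on the following result.

\begin{theorem}\label{thm:shuffle}
For every $W$-shuffle, every $f\in\gF_\alpha$ and every measurable $A$,
\[
\mu_k(\gX)=R+o_P(1),\qquad\mu_k(A)\ge|A|(R-\beta)-o_P(1).
\]
\end{theorem}

\begin{proof}
Let $G_t=\operatorname{span}\{e_j:j\le tW_j\}$. The residual of $f$ on $G_t$ is $r_t=\sum_j\xi_jf_je_j$, where the variables $\xi_j=\ind\{j>tW_j\}$ are independent. With $m_j=\E\xi_j$,
\[
\sum_jm_jf_j^2=\E\,T_f(tW)\sim Rt^{-\alpha},\qquad
\sum_jm_j^2f_j^2=\E\,T_f(t\max(W,W'))\sim\beta t^{-\alpha}.
\]
Only indices $j\asymp t$ have random $\xi_j$. Uniformly over them, $f_j^2=T_f(j-1)-T_f(j)=o(t^{-\alpha})$ and $\int_Ae_j^2\to|A|$. Since $\operatorname{Var}\xi_j=m_j-m_j^2$, Lemma~\ref{lem:conc} gives
\[
t^\alpha\|r_t\|^2=R+o_P(1),\qquad t^\alpha\|\ind_Ar_t\|^2\ge|A|(R-\beta)-o_P(1).
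\]
The dimension of $G_t$ has mean $\E\lfloor tW\rfloor=t+O(1)$ and variance at most $t$. Hence $G_{(1-\eta)k}\subseteq\gH_k\subseteq G_{(1+\eta)k}$ with probability tending to one. On this event,
\[
\|f-h_k-r_{(1-\eta)k}\|^2\le\|r_{(1-\eta)k}\|^2-\|r_{(1+\eta)k}\|^2=(O(\eta)+o_P(1))\,k^{-\alpha}.
\]
Letting $\eta\to0$ proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
\textbf{Step 1: The curve.} Direct integration gives
\[
\frac1v=\frac q{q+1}\,\frac{1-\tau^{q+1}}{1-\tau^q},\qquad
R(\tau)=\frac{q(1-\tau)}{v^\alpha(1-\tau^q)},\qquad
\beta(\tau)=\frac{2q(1-1/v)}{v^\alpha(1-\tau^q)}.
\]
Thus $\beta(0)=2(q/(q+1))^q$ and $\beta(0)/R(0)=2/(\alpha+2)$. As $\tau\to1$, both $R(\tau)$ and $\beta(\tau)$ tend to one. By continuity, the equation in the theorem has a solution, and the argument below applies to any solution. For $\alpha=1$,
\[
1-\frac{\beta(\tau)}{R(\tau)}=\frac{1-\tau}{3(1+\tau)},\qquad R(\tau)=1+\frac{(1-\tau)^2}{3(1+\tau)^2},
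\]
which yields the stated closed form.

\textbf{Step 2: Upper bound.} By Theorem~\ref{thm:shuffle}, a shuffle with $\beta\le(1-\theta)R$ has $a_{\bar b}\ge(\theta-o_P(1))a$. Therefore
\[
\varepsilon(h_k)\ge\frac{\theta p_b}{1-\theta+\theta p_b}-o_P(1).
\]
The fraction increases with $p_b$ and equals $\kappa$ at $p_b=p$. So this shuffle attains $\kappa$ at cost $R$. Taking $W=W_\tau$ settles the first branch.

On the second branch, let $\theta<1$ and $\lambda>\beta(0)/(1-\theta)\ge R(0)$. Choose $\tau>0$ so small that $z=\lambda-R(\tau)>0$ and $\beta(\tau)<(1-\theta)\lambda$. With probability $\eta$, replace $W_\tau$ by the constant $(\eta/z)^{1/\alpha}$, and then rescale to mean one. As $\eta\to0$, the pair $(R,\beta)$ tends to $(\lambda,\beta(\tau))$. Hence $\llin\le\lambda$.

\textbf{Step 3: Three constraints on any architecture.} Suppose a linear architecture attains $\kappa$ at a finite cost $\lambda$. Fix integers $L,M\ge2$. Partition $\gX$ into slabs $I_1,\dots,I_L$ of equal mass. Choose smooth $w_t$ supported in $I_t$ with $\|w_t\|=1$ and $w_t^2\le L+1$. Let $Q$ be the orthogonal projection onto $\gH_k^\perp$, and put
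\[
\psi_{tj}=w_te_j,\qquad m_{tj}=\|Q\psi_{tj}\|^2/\|\psi_{tj}\|^2\in[0,1].
\]
Since $\psi_{tj}$ is supported in $I_t$ and $\langle Q\psi_{tj},\psi_{tj}\rangle=m_{tj}\|\psi_{tj}\|^2$, Cauchy--Schwarz gives
\[
\|\ind_{I_t}Q\psi_{tj}\|^2\ge m_{tj}^2\|\psi_{tj}\|^2.
\]
Consider the task $f=\sum_j\sigma_jg_j\psi_{tj}$ of Lemma~\ref{lem:tasks}, whose residual is $Qf$. Let $\sum'$ denote summation over $k/M\le j\le Mk$. Condition on $\gH_k$ and on the Gaussians outside this range. Apply Lemma~\ref{lem:conc} to $\|Qf\|$ and $\|\ind_{I_t}Qf\|$, with $\sigma=O(k^{-q/2})=o(k^{-\alpha/2})$. Together with $\|\psi_{tj}\|\to1$, (\ref{eq:def}) and Lemma~\ref{lem:share}, this gives, simultaneously for all $t\le L$,
\begin{align}
\frac1k{\sum}'\alpha(j/k)^{-q}\,m_{tj}&\le\lambda+o_P(1),\label{eq:c1}\\
\frac1k{\sum}'\alpha(j/k)^{-q}\,m_{tj}^2&\le\Big(1-\theta+\frac2{\kappa L}\Big)\lambda+o_P(1).\label{eq:c2}
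\end{align}
If $(\phi_l)$ is an orthonormal basis of $\gH_k$, Parseval's identity gives
\[
\sum_{t,j}(1-m_{tj})\|\psi_{tj}\|^2=\sum_{l,t,j}\langle w_t\phi_l,e_j\rangle^2=\sum_{l,t}\|w_t\phi_l\|^2\le(L+1)k.
\]
So some $t$, which may depend on $\gH_k$, also satisfies
\begin{equation}\label{eq:c3}
\frac1k{\sum}'(1-m_{tj})\le1+\frac1L+o(1).
\end{equation}

\textbf{Step 4: Duality.} Fix $\tau\in[0,1)$ and let $u=\tau v$. For $x>0$ and $m\in[0,1]$, define
\[
\Phi_x(m)=\alpha x^{-q}\big[(v^q-u^q)m^2+2u^qm\big]+2\alpha(1-m)\ge0.
\]
Its minimizer $m_*(x)$ is $(x^q-u^q)/(v^q-u^q)$ clipped to $[0,1]$. This is the distribution function of $W_\tau$, and $m_*^2$ is that of the maximum of two independent copies. By Fubini's theorem,
\[
\int_0^\infty\Phi_x(m_*(x))\,dx=(v^q-u^q)\beta(\tau)+2u^qR(\tau)+2\alpha.
\]
Bound $k^{-1}\sum'\Phi_{j/k}(m_{tj})$ from below by the Riemann sum for $m_*$, and from above by (\ref{eq:c1})--(\ref{eq:c3}). Letting $k\to\infty$ and then $L,M\to\infty$ gives
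\begin{equation}\label{eq:dual}
(v^q-u^q)\beta(\tau)+2u^qR(\tau)\le\big[(v^q-u^q)(1-\theta)+2u^q\big]\lambda.
\end{equation}
If $\beta(\tau)=(1-\theta)R(\tau)$, this reads $\lambda\ge R(\tau)$. At $\tau=0$ it reads $(1-\theta)\lambda\ge\beta(0)$, which is impossible for $\theta=1$. Both branches follow.

When $\kappa=0$, we use $m_{tj}^2\le m_{tj}$ in place of (\ref{eq:c2}) and obtain (\ref{eq:dual}) with $\theta=0$. Letting $\tau\to1$ gives $\lambda\ge1$, which Fourier truncation attains.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
Condition on $\gH_k$, and let $\phi(x)\in\mathbb R^k$ list its Fourier features. Then $\E\phi\phi^\top$ is the identity and $|\phi(x)|^2\le2k$. By the matrix Chernoff bound \citep{tropp}, the empirical Gram matrix $\Gamma$ has smallest eigenvalue at least $1/2$, except with probability at most $ke^{-n/(16k)}\to0$. The coefficient vector of $h_S-h_k$ is
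\[
\Gamma^{-1}\,\frac1n\sum_{i=1}^n(f-h_k)(x_i)\,\phi(x_i).
\]
The average has mean zero and second moment at most $2k\,a(h_k)/n$. Hence $\|h_S-h_k\|=o_P(k^{-\alpha/2})$. Since $k^\alpha a(h_k)\to R>0$, both parts of (\ref{eq:def}) are preserved.
\end{proof}

\section{Proof for Bit-Limited Architectures}\label{app:bit}

Theorem~\ref{thm:bit} follows from the next result by summing geometric series. For the upper bounds, take $J=\lceil\log_2(1/(p\gamma))\rceil$ when $\alpha\le1$ and $\gamma>0$. For the lower bounds, take the largest admissible $J$, or let $J\to\infty$ when $\gamma=0$.

\begin{theorem}
Let $\kappa=1-\gamma\ge1/2$, and let $J\ge0$ be an integer. With constants depending only on $\alpha$:
\begin{enumerate}
\item[(i)] If $2^Jp\gamma\le1$, then $\lbit\gtrsim\sum_{i=0}^J2^{i(1-\alpha)}$.
\item[(ii)] If $2^Jp\gamma\ge1$, then $\lbit\lesssim\big(\sum_{i=0}^J2^{i(1-\alpha)/2}\big)^2$.
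\item[(iii)] If $\alpha>1$, one architecture attains ratio $1$ at cost $O(1)$ for every $p$.
\end{enumerate}
\end{theorem}

In both proofs, $K$ is an integer proportional to $k$. The $i$th \emph{octave} is $O_i=\{j:2^iK<j\le2^{i+1}K\}$. Put $c_0=1-2^{-\alpha}$ and $E_i=c_02^{-i\alpha}$. Every $f\in\gF_\alpha$ has energy $(1+o(1))E_iK^{-\alpha}$ in $O_i$, uniformly in $i\ge0$.

\begin{proof}[Proof of (i)]
\textbf{Step 1: A task with different scales in different groups.} Let $s=\sum_{i=0}^J2^{i(1-\alpha)}$ and $\delta_i=E_i/s$ for $0\le i\le J$. Then $\sum\delta_i\le1$ and $\sum2^i\delta_i=c_0$. Choose disjoint slabs $I_i$ of mass $\delta_i$, and smooth $w_i$ supported in $I_i$ with $\|w_i\|=1$ and $w_i^2\le2/\delta_i$.

Take the task of Lemma~\ref{lem:tasks} with $t(1)=0$ and $t(j)=l\bmod(J+1)$ for $2^l<j\le2^{l+1}$. Let $K$ run through the powers of $2^{J+1}$, so that $t(j)=i$ on $O_i$ for $i\le J$. Set $k=\lfloor c_0^2K/(24\alpha)\rfloor$.

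\textbf{Step 2: No model has small weighted cost.} Let $\omega=\sum_{i\le J}2^i\ind_{I_i}$. Condition on $\gH_k$ and on the Gaussians outside $O_0\cup\dots\cup O_J$. For each $h\in\gH_k$, the function $\sqrt\omega\,(f-h)$ is then a fixed translate of
\[
Y=\sum_{i=0}^J2^{i/2}\sum_{j\in O_i}\sigma_jg_jw_ie_j.
\]
The covariance of $Y$ has trace $T\sim c_0sK^{-\alpha}$. Because the slabs are disjoint, its eigenvalues $\nu_l$ are at most
\[
\rho:=\max_i\ 2^i\alpha(2^iK)^{-q}\,\frac2{\delta_i}=\frac{2\alpha s}{c_0}K^{-q}.
\]
For any fixed $y$, a Gaussian integral and the bound $1+x\ge2^x$ on $[0,1]$ give
\[
\E\,e^{-\|Y-y\|^2/(2\rho)}\le\prod_l(1+\nu_l/\rho)^{-1/2}\le2^{-T/(2\rho)}.
\]
Since $\frac12\ln2-\frac14>\frac1{11}$, Markov's inequality yields $\Prob(\|Y-y\|^2\le T/2)\le e^{-T/(11\rho)}$. As $T/\rho\sim12k$, this is eventually at most $e^{-k}$. A union bound over $\gH_k$ shows that, with probability tending to one,
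\begin{equation}\label{eq:weighted}
\sum_{i=0}^J2^i\mu_k(I_i)\ge k^\alpha T/2\ge c_\alpha s,
\end{equation}
where $c_\alpha>0$ depends only on $\alpha$. No fairness has been used so far. Taking $J=0$ thus gives $\lbit\ge c_\alpha$ even for $\kappa=0$.

\textbf{Step 3: Fairness bounds the weighted cost.} Since $\kappa\ge1/2$, we have $1-\theta\le2p\gamma$. If the architecture attains $\kappa$ at cost $\lambda$, Lemma~\ref{lem:share} gives
\[
\sum_{i=0}^J2^i\mu_k(I_i)\le\lambda\sum_{i=0}^J2^i(2p\gamma+4\delta_i)+o_P(1)\le8\lambda+o_P(1).
\]
Comparison with (\ref{eq:weighted}) gives $\lambda\ge c_\alpha s/8$.
\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
For (iii), take $J=\infty$. Put
\[
K=\Big\lfloor\frac{k\ln2}{4q+6}\Big\rfloor,\qquad s=\sum_{i=0}^J2^{i(1-\alpha)/2},\qquad V_i=s\,2^{i(1-\alpha)/2},\qquad d_i=2^iK,
\]
so that $\sum_{i\le J}V_i=s^2<\infty$.

\textbf{Step 1: The class.} A model is a sum of one element from each of the following independent random sets.
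\begin{itemize}
\item Let $\Delta=K^{-q/2}$, and let $U_j$ be independent and uniform on $[-1/2,1/2]$. The first set consists of the functions $\Delta\sum_{j\le K}(y_j+U_j)e_j$ with $y\in\mathbb Z^K$ and $\sum_j\ln(1+|y_j|)\le(2q+2)K$.
\item For each octave $i\le J$, take $M_i=\lfloor(1+E_i/V_i)^{d_i/2}\rfloor$ independent uniform points on the sphere of squared radius $(E_i+V_i)K^{-\alpha}$ in $\operatorname{span}\{e_j:j\in O_i\}$.
\end{itemize}
The first set has at most
\[
e^{(4q+4)K}\Big(\sum_{y\in\mathbb Z}(1+|y|)^{-2}\Big)^K\le e^{(4q+5)K}
\]
members. Also $\sum_i\ln M_i\le\sum_id_iE_i/(2V_i)\le K/2$. Hence $\gH_k$ has at most $2^k$ members. When $J=\infty$, each model is a convergent series because $\sum(E_i+V_i)<\infty$. The sets lie in orthogonal subspaces, so the risk minimizer chooses a nearest element from each one separately.

\textbf{Step 2: Low frequencies.} Fix $f\in\gF_\alpha$. The nearest point of the full shifted lattice has $|y_j|\le|f_j|/\Delta+1$. Using $\ln(2+x)\le1+x^2$ for $x\ge0$, we get
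\[
\ln(1+|y_j|)\le\tfrac q2\ln(K/j)+1+j^qf_j^2.
\]
We have $\sum_{j\le K}\ln(K/j)\le K$, and summation by parts gives
\[
\sum_{j\le K}j^qf_j^2\le\sum_{j\le K}qj^\alpha T_f(j-1)\sim qK.
\]
So this lattice point belongs to the first set for all large $K$. Its coefficient errors are independent and uniform on $[-\Delta/2,\Delta/2]$, with total variance $K^{-\alpha}/12$.

\textbf{Step 3: Each octave contributes only noise.} Fix $i$, and let $f^{(i)}$ and $h^{(i)}$ be the components of $f$ and $h_k$ in $O_i$. The chosen point maximizes the cosine with $f^{(i)}$. For fixed $x\in(0,1)$, a spherical cap $\{\cos\ge x\}$ in dimension $d$ has measure $(1-x^2)^{d/2}e^{o(d)}$. By the choice of $M_i$, the largest cosine $\rho_i$ therefore converges in probability to $\sqrt{E_i/(E_i+V_i)}$. By rotational symmetry,
\[
K^{\alpha/2}h^{(i)}=\sqrt{E_i+V_i}\,\Big(\rho_i\frac{f^{(i)}}{\|f^{(i)}\|}+\sqrt{1-\rho_i^2}\;\zeta_i\Big),
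\]
where $\zeta_i$ is uniform among the unit vectors of the octave that are orthogonal to $f^{(i)}$. Realize $\zeta_i$ by projecting and normalizing a standard Gaussian vector. Since $K^\alpha\|f^{(i)}\|^2\to E_i$,
\[
K^{\alpha/2}\big(h^{(i)}-f^{(i)}\big)=\sqrt{V_i/d_i}\sum_{j\in O_i}g_je_j+o_P(1)\qquad\text{in }L^2.
\]
The Gaussians are independent across octaves and independent of the $U_j$.

\textbf{Step 4: Group risks.} For finite $J$, let $r=\sum_{j>2^{J+1}K}f_je_j$ and $V=s^2+1/12$. Steps 2 and 3, Lemma~\ref{lem:conc} and (\ref{eq:RL}) show that, for every measurable $A$,
\begin{equation}\label{eq:flat}
K^\alpha\int_A(f-h_k)^2=V|A|+K^\alpha\int_Ar^2+o_P(1).
\end{equation}
Moreover,
\[
K^\alpha\|r\|^2\to2^{-(J+1)\alpha}\le2^{-J}\,2^{J(1-\alpha)}\le p\gamma V.
\]
Thus every group of mass at least $p$ has risk between $(V-o_P(1))K^{-\alpha}$ and $((1+\gamma)V+o_P(1))K^{-\alpha}$. The ratio is asymptotically at least $1/(1+\gamma)\ge\kappa$, and the cost is $O(s^2)$. This proves (ii).

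For $J=\infty$, the octaves beyond any fixed $J_0$ contribute $O\big(\sum_{i>J_0}(E_i+V_i)\big)$ to $K^\alpha a(h_k)$, deterministically for large $K$. Apply the preceding argument to the octaves $i\le J_0$, and let $J_0\to\infty$. This gives (\ref{eq:flat}) with $r=0$. Every group of positive mass then has risk $(V+o_P(1))K^{-\alpha}$, which proves (iii).
\end{proof}

\end{document}
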